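\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{latexsym,theorem}
\allowdisplaybreaks

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}

\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf
A Short Proof of Data-Driven Synthesis Conditions for Dissipativity
and $H_2$ Performance of Autoregressive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
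\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we give a short, self-contained proof of the
output-feedback synthesis theorems of Kristovi\'c, Joki\'c and Lazar
for autoregressive systems. The disturbance matrix is known, the
recorded noise obeys a quadratic bound, and the input-output data
satisfy rank and invariance conditions. The theorems state that certain
linear matrix inequalities hold exactly when one controller and one
Lyapunov matrix certify strict dissipativity, or an $H_2$ bound, for all
plants consistent with the data. The supply rate is quadratic,
nonsingular and concave in the output. Our proof keeps the original
hypotheses and inequalities, and invokes neither an S-lemma nor the
dualization lemma. It consists of a dimension count, the maximization of
a ratio, and a completion of squares.
\end{abstract}

\section{INTRODUCTION}

In this paper, we revisit data-driven controller synthesis for the
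autoregressive (AR) model
\begin{equation}
\label{AR}
y(t)+\sum_{i=1}^{l}A_iy(t-i)=\sum_{i=0}^{l}B_iu(t-i)+B_ww(t),
\end{equation}
with measurement $y$, control $u$ and disturbance $w$. The coefficients
$A_i$, $B_i$ are unknown, and a noisy trajectory is given in their
place. Following the informativity approach \cite{survey}, a single
controller has to serve every plant that could have produced this
trajectory. Under the assumptions recalled in Section~\ref{SecProblem},
Kristovi\'c, Joki\'c and Lazar \cite[Theorems IV.1 and IV.2]{KJL}
obtained linear matrix inequalities (LMIs) that are necessary and
sufficient for dissipativity and for $H_2$ performance with a common
Lyapunov matrix. The theorems are theirs; our subject is the proof.

Exact conditions of this kind are usually derived from the matrix
S-lemma \cite{WCM,QMI}. For dissipativity it is combined with the
dualization lemma \cite{SW}, as in \cite{WCRT} for analysis and in
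\cite{NW} for state feedback. The sequel \cite{KJL2} to \cite{KJL}
derives different inequalities for more general AR models without
dualization, but it still relies on the matrix S-lemma. Within this
approach, the proof in \cite{KJL} has two main costs:
\begin{itemize}
\item[\emph{i})] The matrix S-lemma accepts only an inequality of size
$p\times p$, where $p$ is the number of measurements. The dualized
inequality is therefore compressed to this size, factored, and expanded
again. In all, three Schur complements and three congruences are used.
\item[\emph{ii})] The matrix S-lemma itself needs a proof. In
\cite[Theorem 4.10]{QMI} it is reduced to a statement about vectors by
means of a theory of quadratic matrix inequalities. Two cases remain,
which are settled by the classical S-lemma and by Finsler's lemma.
\end{itemize}
One can use Petersen's lemma instead \cite{BDT}; see
\cite[Lemma B.10]{Lee} for a recent elementary proof of it. The set of
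plants must then be rewritten in terms of a center and matrix square
roots, and the result converted back to the LMI of \cite{KJL}.

We avoid (\emph{i}) by evaluating the synthesis LMI on a vector, at its
full size. It then reads $v^\top Mv-\alpha\, v^\top Gv>0$. Regarding
(\emph{ii}), a dimension count shows that the vectors with
$v^\top Gv\geq0$ are precisely those generated by consistent plants
(Lemma~\ref{LemCone}), and $1/\alpha$ is obtained as the maximum of a
ratio of two quadratic forms (Lemma~\ref{LemMult}). One identity links
$M$ to the dissipation inequality (Lemma~\ref{LemDual}). The set of
plants is never parametrized, exact and noisy data need no separate
treatment, and no separation theorem, convexity theorem or inertia count
appears.

Several ideas are borrowed. The passage from matrices to vectors is that
of \cite{WCM,QMI}. Lemma~\ref{LemCone} could also be deduced from
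\cite[Theorem 3.4]{QMI} and \cite[Lemma 1]{NW}; our argument adapts the
description of maximal nonnegative subspaces as graphs, which is
standard in indefinite linear algebra \cite{GLR}. The statement of
Lemma~\ref{LemMult} is classical \cite{Finsler,PT}, and its proof is a
Rayleigh quotient argument for which we claim no priority. The statement
of Lemma~\ref{LemDual} is a consequence of the dualization lemma. What
we contribute is the direct route to the LMIs of \cite{KJL}, with each
of these steps proved in full.

\subsubsection*{Notation}
All matrices are real. Vertical stacking is denoted by $\col$, and a
tuple of vectors is identified with the stacked vector. For symmetric
$M$ we write
\[
M[v]:=v^\top Mv,\qquad M[v_1,v_2]:=M[\col(v_1,v_2)].
\]
Recall that $M[v]=0$ implies $Mv=0$ when $M$ is semidefinite. The
Euclidean norm is $|\cdot|$, and $\star$ marks a block determined by
symmetry.

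\section{Preliminaries}

This section fixes the two performance criteria and proves the two
lemmas that do not involve data.

\subsection{Dissipativity}
Consider the system
\begin{equation}
\label{Sys}
x^+=Ax+Bw,\qquad z=Cx+Dw,
\end{equation}
where $x^+$ is the next state. The supply rate is $-\Omega[w,z]$, where
$\Omega$ is symmetric and nonsingular, and
\begin{equation}
\label{Supply}
\Omega=\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix},\quad R\succeq0,\quad
\Omega^{-1}=:\begin{pmatrix}\tilde Q&\tilde S\\
\tilde S^\top&\tilde R\end{pmatrix}.
\end{equation}
The system is stable and strictly dissipative with storage function
$P[x]$ if $P\succ0$ and the quadratic form
\begin{equation}
\label{Primal}
d(x,w):=P[x]-P[x^+]-\Omega[w,z]
\end{equation}
is positive definite, with $x^+$ and $z$ given by \eqref{Sys}. The
choice $\Omega=\diag(-\gamma^2I,I)$ gives an $H_\infty$ norm below
$\gamma$.

\subsection{$H_2$ performance}
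The certificate used in \cite{KJL} for stability of \eqref{Sys} and an
$H_2$ norm below $\mu$ is a pair of symmetric matrices $\tilde P$, $Z$
with
\begin{subequations}
\label{H2}
\begin{gather}
\begin{pmatrix}\tilde P-A\tilde PA^\top&B\\ \star&I\end{pmatrix}\succ0,
\label{H2a}\\
\begin{pmatrix}Z-DD^\top&C\tilde P\\ \star&\tilde P\end{pmatrix}\succ0,
\qquad \tr(Z)<\mu^2. \label{H2b}
\end{gather}
\end{subequations}

\subsection{Existence of a multiplier}
The next lemma rests on the fact that a quadratic form with a local
minimum is positive semidefinite.

\begin{lemma}
\label{LemMult}
Let $M$ and $G$ be symmetric matrices of equal size, with $G[v]\geq0$
for some $v\neq0$. Then $M-\alpha G\succ0$ for some $\alpha\geq0$ if and
only if $M[v]>0$ for all $v\neq0$ with $G[v]\geq0$.
\end{lemma}

\emph{Proof:} The ``only if'' part is immediate. For the converse, the
function $\max\{M[v],-G[v]\}$ is positive on the unit sphere. Let
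$2\epsilon>0$ be its minimum there, and put
\[
M':=M-\epsilon I,\qquad G':=G+\epsilon I .
\]
On the compact set $\{v:|v|=1,\ G'[v]\geq0\}$ we have
$-G[v]\leq\epsilon$, hence $M'[v]\geq\epsilon$. Thus $G'[v]/M'[v]$
attains its maximum on this set at some $v_*$. The maximum is positive,
since some unit vector has $G[v]\geq0$. Call it $1/\alpha$.

The form of $T:=M'-\alpha G'$ vanishes at $v_*$ and is nonnegative
wherever $G'[v]\geq0$. As $G'[v_*]>0$, this includes a neighborhood of
$v_*$. For all small $h$ we therefore have
\[
2T[h]=T[v_*+h]+T[v_*-h]\geq0 .
\]
So $T\succeq0$, and $M-\alpha G=T+\epsilon(1+\alpha)I\succ0$. \eop

\subsection{A completion of squares}
Let $P$ be symmetric and nonsingular, and let $\tilde P:=P^{-1}$. With
$g:=(B^\top\lambda+D^\top\eta,\,-\eta)$, define the quadratic form
\begin{equation}
\label{Dual}
\begin{split}
d^*(\lambda,\eta,x):={}&\tilde P[\lambda]+P[x]+\Omega^{-1}[g]\\
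&+2\lambda^\top Ax+2\eta^\top Cx .
\end{split}
\end{equation}

\begin{lemma}
\label{LemDual}
Let $\Omega$ satisfy \eqref{Supply}. Then $P\succ0$ and $d$ is positive
definite if and only if $\tilde Q\preceq0$ and $d^*$ is positive
definite.
\end{lemma}

\emph{Proof:} Put $\delta:=g-\Omega\col(w,z)$. By \eqref{Sys},
\[
\lambda^\top Ax+\eta^\top Cx=\lambda^\top x^+-g^\top\col(w,z).
\]
Expanding the two squares below thus shows that, for all
$\lambda,\eta,x,w$,
\begin{equation}
\label{Identity}
d^*(\lambda,\eta,x)=d(x,w)+\tilde P[\lambda+Px^+]+\Omega^{-1}[\delta].
\end{equation}

\emph{If.} We have $P\succ0$ because $P[x]=d^*(0,0,x)$. Given $(x,w)$,
choose $\lambda=-Px^+$ and $\eta=-S^\top w-Rz$. Then $\delta=(f,0)$ for
some $f$, and \eqref{Identity} gives $d=d^*-\tilde Q[f]\geq0$. If $d=0$,
then $(\lambda,\eta,x)=0$ and $\tilde Qf=0$. In that case $g=0$, so
$\col(w,z)=-\Omega^{-1}\delta$ and $w=-\tilde Qf=0$.

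\emph{Only if.} Given $(\lambda,\eta,x)$, choose $w$ to be the first
block of $\Omega^{-1}g$. Then $\delta=\Omega\col(0,e)$ for some $e$, so
$\Omega^{-1}[\delta]=R[e]$ and all three terms on the right of
\eqref{Identity} are nonnegative. If they all vanish, we get in turn
$(x,w)=0$, $\lambda=0$ and $Re=0$. In that case $g=\delta$, so
$\eta=-Re=0$. Hence $d^*$ is positive definite.

Finally, given $f$, let $(w,\zeta):=\Omega^{-1}\col(f,0)$, so that
$f^\top w=\tilde Q[f]$. Evaluating $\Omega$ on $(w,\zeta)-(w,Dw)$ gives
$R[\zeta-Dw]=\Omega[w,Dw]-\tilde Q[f]$, that is,
\[
\tilde Q[f]=-d(0,w)-P[Bw]-R[\zeta-Dw]\leq0 .
\]
Thus $\tilde Q\preceq0$. \eop

\section{Problem definition}
\label{SecProblem}

The setting and the assumptions are those of \cite[Section III]{KJL}.

\subsection{The plant and the controller}
In \eqref{AR}, let $y(t)\in\mathbb R^p$, $u(t)\in\mathbb R^m$ and
$w(t)\in\mathbb R^{m_w}$, and let $B_w$ be known and of full column
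rank. In terms of the state
\[
\chi(t):=\col(y(t-1),...,y(t-l),u(t-1),...,u(t-l)),
\]
the plant and its performance output $z(t)\in\mathbb R^{p_z}$ are
\begin{align*}
y(t)&=\begin{pmatrix}\bar A&\bar B\end{pmatrix}\chi(t)+B_0u(t)+B_ww(t),\\
\chi(t+1)&=\col\big(y(t),\,J_A\chi(t)+J_Bu(t)\big),\\
z(t)&=C_z\chi(t)+D_zu(t)+\tilde Dw(t).
\end{align*}
Here $\bar A:=-(A_1\ \cdots\ A_l)$, $\bar B:=(B_1\ \cdots\ B_l)$ and
$B_0$ are unknown. The matrices $C_z$, $D_z$, $\tilde D$ are given, and
the zero-one matrices $J_A$, $J_B$ shift the stored samples. The
controller is $u(t)=K\chi(t)$, which is a dynamic output feedback.

\subsection{The data and the disturbance model}
The columns of $Y$, $X$, $U$ and $W$ are the samples of $y$, $\chi$, $u$
and $w$ at $t=0,\dots,N-1$. Only $W$ is unknown. A compact singular
value decomposition gives $X=X_sX_d$, where $X_s^\top X_s=I_{\tilde n}$
and $\tilde n$ is the rank of $X$. Write $X_s=\col(X_{s1},X_{s2})$,
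where $X_{s1}$ has $p$ rows. With
\[
\theta:=\begin{pmatrix}(\bar A\ \ \bar B)X_s&B_0\end{pmatrix},\qquad
\Psi:=\col(X_d,U),
\]
the data satisfy
\begin{equation}
\label{Data}
Y=\theta\Psi+B_wW .
\end{equation}

\begin{assumption}
\label{AsState}
The state $\chi(t)$ remains in $\im(X)$ for all inputs $u$ and $w$, and
the first $p$ rows of $X$ have rank $p$.~$\hfill\Box$
\end{assumption}

\begin{assumption}
\label{AsNoise}
For a known symmetric matrix $\Phi$ of size $m_w+N$, whose lower right
$N\times N$ block satisfies $\Phi_{22}\prec0$,
\begin{equation}
\label{Noise}
\Phi[c,W^\top c]\geq0\quad\text{for all }c\in\mathbb R^{m_w}.
\end{equation}
\end{assumption}

\subsection{The realization of the closed-loop system}
Define $\Gamma:=\col(I_{\tilde n},KX_s)$ and
$A_K:=X_{s2}^\top(J_A+J_BK)X_s$. By Assumption~\ref{AsState} we may
write $\chi=X_sx$. The closed loop is then the system \eqref{Sys} with
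feedthrough $\tilde D$ and matrices
\begin{equation}
\label{Closed}
\begin{gathered}
\tilde A_\theta=X_{s1}^\top\theta\Gamma+A_K,\qquad
\tilde B=X_{s1}^\top B_w,\\
\tilde C=(C_z+D_zK)X_s .
\end{gathered}
\end{equation}
This is the realization \cite[(23)]{KJL}, with its dependence on
$\theta$ displayed. Its forms \eqref{Primal} and \eqref{Dual} are
denoted by $d_\theta$ and $d^*_\theta$.

\subsection{The set of plants consistent with data}
Let $\Sigma$ consist of all $\theta\in\mathbb R^{p\times(\tilde n+m)}$
for which some $W$ satisfies \eqref{Data} and \eqref{Noise}.

\begin{assumption}
\label{AsRank}
$\Sigma\neq\emptyset$ and $\Psi$ has full row rank.~$\hfill\Box$
\end{assumption}

The noise bound enters the LMIs through
\[
H=\begin{pmatrix}H_{11}&H_{12}\\ \star&H_{22}\end{pmatrix}:=
\begin{pmatrix}B_w&Y\\0&-\Psi\end{pmatrix}\Phi
\begin{pmatrix}B_w&Y\\0&-\Psi\end{pmatrix}^{\!\top},
\]
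where $H_{11}$ is $p\times p$ and $H_{22}=\Psi\Phi_{22}\Psi^\top\prec0$.

\begin{lemma}
\label{LemCone}
Let Assumptions~\ref{AsNoise} and \ref{AsRank} hold, and let
$b\in\mathbb R^p$, $a\in\mathbb R^{\tilde n+m}$. Then $H[b,a]\geq0$ if
and only if $a=\theta^\top b$ for some $\theta\in\Sigma$.
\end{lemma}

\emph{Proof:} We first check that $\theta\in\Sigma$ exactly when $H$ is
nonnegative on the graph
$\mathcal G_\theta:=\{(s,\theta^\top s):s\in\mathbb R^p\}$. With
$V:=Y-\theta\Psi$,
\[
H[s,\theta^\top s]=\Phi[B_w^\top s,V^\top s].
\]
For $\theta\in\Sigma$ this is nonnegative by \eqref{Data} and
\eqref{Noise}. Conversely, suppose it is nonnegative for all $s$. As
$\Phi_{22}\prec0$, $B_w^\top s=0$ forces $V^\top s=0$, so $V=B_wW$ for
some $W$. This $W$ satisfies \eqref{Noise} because $B_w^\top$ is onto.

The ``if'' part follows. Now let $h=(b,a)$ satisfy $H[h]\geq0$, and pick
any $\theta_0\in\Sigma$. If $h\in\mathcal G_{\theta_0}$, we are done.
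Otherwise the subspace
\[
\mathcal S:=\mathbb Rh+\{k\in\mathcal G_{\theta_0}:h^\top Hk=0\}
\]
has dimension at least $p$, and on it $H[th+k]=t^2H[h]+H[k]\geq0$. Since
$H_{22}\prec0$, no nonzero vector of $\mathcal S$ has first block zero.
Projection onto the first block is therefore a bijection from
$\mathcal S$ to $\mathbb R^p$. Hence $\mathcal S=\mathcal G_\theta$ for
some $\theta$. By the first paragraph $\theta\in\Sigma$, and
$h\in\mathcal S$ gives $a=\theta^\top b$. \eop

\subsection{The control problem}
\begin{problem}
\label{Prob}
Under Assumptions~\ref{AsState}, \ref{AsNoise} and \ref{AsRank}, find a
gain $K$ and a certificate, both independent of $\theta$, which
establish for every $\theta\in\Sigma$ that the closed loop
\eqref{Closed}
\begin{enumerate}
\item[\emph{a})] is stable and strictly dissipative, for a given supply
rate satisfying \eqref{Supply}; or
\item[\emph{b})] is stable and has $H_2$ norm below a given
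$\mu$.~$\hfill\Box$
\end{enumerate}
\end{problem}

\section{Controller synthesis}

The first $p$ rows of $X$ form the matrix $X_{s1}X_d$, so $X_{s1}$ has
full row rank. Let $L:=\col(L_1,L_2)$, where
$L_1:=(X_{s1}X_{s1}^\top)^{-1}X_{s1}$ and the columns of $L_2^\top$ are
a basis of $\ker(X_{s1})$. The rows of $L_1$ are a basis of the
orthogonal complement of this kernel, so $L$ is nonsingular. Put
\begin{equation}
\label{EF}
E:=LX_{s1}^\top=\col(I_p,0),\qquad F:=LX_{s2}^\top .
\end{equation}
Fix a gain $K$ and a symmetric nonsingular
$P\in\mathbb R^{\tilde n\times\tilde n}$, and set $\tilde P:=P^{-1}$ and
$\tilde K:=KX_s\tilde P$. For a scalar $\alpha$, the blocks in
\cite[(CS)]{KJL} are
\begin{align*}
\Pi_{11}&:=\begin{pmatrix}-\alpha H_{22}&-\alpha H_{12}^\top E^\top\\
\star&L\tilde PL^\top\!+E(B_w\tilde QB_w^\top\!-\alpha H_{11})E^\top
\end{pmatrix},\\
\Pi_{12}&:=\col\big(0,\ EB_w(\tilde Q\tilde D^\top-\tilde S)\big),\\
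\Pi_{13}&:=\col\big(\tilde P,\ \tilde K,\
F(J_AX_s\tilde P+J_B\tilde K)\big),\\
\Pi_{22}&:=\tilde D\tilde Q\tilde D^\top-\tilde D\tilde S
-\tilde S^\top\tilde D^\top+\tilde R,\\
\Pi_{23}&:=C_zX_s\tilde P+D_z\tilde K=\tilde C\tilde P .
\end{align*}

\begin{theorem}[{\cite[Theorem IV.1]{KJL}}]
\label{ThmDiss}
In the setting of Problem~\ref{Prob}a, the following are equivalent:
\begin{enumerate}
\item[\emph{i})] $P\succ0$ and $d_\theta$ is positive definite for every
$\theta\in\Sigma$.
\item[\emph{ii})] $\tilde Q\preceq0$ and, for some $\alpha\geq0$,
\begin{equation}
\label{LMI}
\Pi:=\begin{pmatrix}\Pi_{11}&\Pi_{12}&\Pi_{13}\\
\star&\Pi_{22}&\Pi_{23}\\ \star&\star&\tilde P\end{pmatrix}\succ0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\label{RemSign}
Positive definiteness of $d_\theta$ is the matrix inequality
\cite[(28b)]{KJL}. The condition $\tilde Q\succeq0$ in the statement in
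\cite{KJL} is a misprint: the proof there has $\tilde Q\preceq0$, see
\cite[(31b)]{KJL}. The quantifier on $\alpha$, and the value
$\tilde Q=-I$ in Theorem~\ref{ThmH2} below, are also taken from the
proofs in \cite{KJL}.~$\hfill\Box$
\end{remark}

\emph{Proof of Theorem~\ref{ThmDiss}:}
Write $\Pi=M-\alpha G$, with $M$ and $G$ independent of $\alpha$. Every
vector on which $\Pi$ acts has a unique representation
\[
v=\col(a,\ L^{-\top}\lambda,\ \eta,\ Px),
\]
with $a\in\mathbb R^{\tilde n+m}$, $\lambda,x\in\mathbb R^{\tilde n}$
and $\eta\in\mathbb R^{p_z}$. Multiplying out, with
$L^{-1}E=X_{s1}^\top$ and $L^{-1}F=X_{s2}^\top$ from \eqref{EF}, we find
\begin{equation}
\label{Forms}
\begin{split}
G[v]={}&H[X_{s1}\lambda,\,a],\\
M[v]={}&\tilde P[\lambda]+P[x]
+\Omega^{-1}[\tilde B^\top\lambda+\tilde D^\top\eta,\,-\eta]\\
&+2(a^\top\Gamma+\lambda^\top A_K)x+2\eta^\top\tilde Cx .
\end{split}
\end{equation}
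Here the last line comes from $\Pi_{13}$ and $\Pi_{23}$, and the term
with $\Omega^{-1}$ collects all occurrences of $\tilde Q$, $\tilde S$
and $\tilde R$.

If $a=\theta^\top X_{s1}\lambda$, then
$a^\top\Gamma+\lambda^\top A_K=\lambda^\top\tilde A_\theta$ by
\eqref{Closed}, and hence $M[v]=d^*_\theta(\lambda,\eta,x)$. Such a $v$
is nonzero exactly when $(\lambda,\eta,x)$ is. By Lemma~\ref{LemCone},
as $\theta$ ranges over $\Sigma$ these vectors make up the set
$\{v:G[v]\geq0\}$, which in particular contains a nonzero vector.
Lemma~\ref{LemMult} now gives
\begin{equation}
\label{Chain}
\begin{split}
&\Pi\succ0\text{ for some }\alpha\geq0\\
&\iff M[v]>0\text{ for all }v\neq0\text{ with }G[v]\geq0\\
&\iff d^*_\theta\text{ is positive definite for all }\theta\in\Sigma .
\end{split}
\end{equation}
The theorem follows by applying Lemma~\ref{LemDual} to each $\theta$ in
the nonempty set $\Sigma$. \eop

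\begin{theorem}[{\cite[Theorem IV.2]{KJL}}]
\label{ThmH2}
In the setting of Problem~\ref{Prob}b, let $Z$ be symmetric and put
$\tilde Q=-I$ in $\Pi_{11}$. The following are equivalent:
\begin{enumerate}
\item[\emph{i})] The closed loop \eqref{Closed} satisfies \eqref{H2} for
every $\theta\in\Sigma$.
\item[\emph{ii})] $\tr(Z)<\mu^2$ and, for some $\alpha\geq0$,
\begin{equation}
\label{LMIH2}
\begin{pmatrix}\Pi_{11}&\Pi_{13}\\ \star&\tilde P\end{pmatrix}\succ0,
\quad
\begin{pmatrix}Z-\tilde D\tilde D^\top&\Pi_{23}\\
\star&\tilde P\end{pmatrix}\succ0 .
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Proof of Theorem~\ref{ThmH2}:}
The conditions \eqref{H2b} do not depend on $\theta$ and occur in both
statements. We may therefore assume them, so that $\tilde P\succ0$.

The first matrix in \eqref{LMIH2} is $\Pi$ without the rows and columns
of $\eta$. Its form is given by \eqref{Forms} with $\eta=0$, the term
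with $\Omega^{-1}$ becoming $-|\tilde B^\top\lambda|^2$. The argument
for \eqref{Chain} is unchanged when $\eta$ is omitted. Thus this matrix
is positive definite for some $\alpha\geq0$ if and only if, for every
$\theta\in\Sigma$, so is the form
\begin{multline*}
\tilde P[\lambda]+P[x]-|\tilde B^\top\lambda|^2
+2\lambda^\top\tilde A_\theta x\\
=\Lambda_\theta[\lambda]+P[x+\tilde P\tilde A_\theta^\top\lambda],
\end{multline*}
where $\Lambda_\theta:=\tilde P-\tilde A_\theta\tilde P\tilde
A_\theta^\top-\tilde B\tilde B^\top$. The matrix in \eqref{H2a} has the
form $\Lambda_\theta[\lambda]+|w+\tilde B^\top\lambda|^2$ in the
variables $(\lambda,w)$. Each of the two forms is positive definite
exactly when $\Lambda_\theta\succ0$. \eop

\begin{remark}
The matrices in \eqref{LMI} and \eqref{LMIH2} are affine in
$(\tilde P,\tilde K,\alpha,Z)$. Every solution has $\tilde P\succ0$ and
arises from a controller, for instance
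$K=\tilde K\tilde P^{-1}X_s^\top$. Hence Problem~\ref{Prob} is solvable
exactly when the corresponding statement \emph{ii}) is feasible in these
variables.~$\hfill\Box$
\end{remark}

\section{Example}

We illustrate \eqref{Forms} on a case that can be checked by hand. Let
$p=m=m_w=l=1$, $B_w=1$, $N=3$ and $z(t)=y(t-1)$. Suppose that
$y(-1)=u(1)=1$ and that all other recorded samples are zero, so that
\[
X=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\quad
U=\begin{pmatrix}0&1&0\end{pmatrix},\quad Y=0 .
\]
Take $X_s=L=I_2$ and $\Phi=\diag(\sigma^2,-I_3)$ with $0\leq\sigma<1$.
Then $H=\diag(\sigma^2,-I_3)$, and $\Sigma$ is the ball
$|\theta|\leq\sigma$. For $\Omega=\diag(-\gamma^2,1)$ with $\gamma>0$,
$K=0$ and $P=\rho I_2$, formula \eqref{Forms} gives
\begin{multline*}
\Pi[v]=\alpha|a|^2+2a_1x_1+2a_2x_2+\rho|x|^2+2\eta x_1+\eta^2\\
+\rho^{-1}|\lambda|^2-(\gamma^{-2}+\alpha\sigma^2)\lambda_1^2 .
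\end{multline*}
This form is positive definite if and only if $\alpha>0$ and
\[
1+\alpha^{-1}<\rho<(\gamma^{-2}+\alpha\sigma^2)^{-1}.
\]
The supremum of $\alpha/(1+\alpha)-\alpha\sigma^2$ over $\alpha>0$ is
$(1-\sigma)^2$, so suitable $\alpha$ and $\rho$ exist exactly when
$\gamma>1/(1-\sigma)$. This threshold is the $H_\infty$ norm of the
consistent plant $y(t)=\sigma y(t-1)+w(t)$. Note that
$\tilde Q=-\gamma^{-2}<0$, which confirms the sign in
Remark~\ref{RemSign}.

\section{CONCLUSIONS}

We have reproved both synthesis theorems of \cite{KJL} under their
original assumptions, using only linear algebra and the existence of
extrema on compact sets. Once the synthesis LMI is read as a quadratic
form, the consistent plants sweep out the cone on which its data term is
nonnegative, and the multiplier comes from an extremal ratio on a
slightly larger cone. The shift structure of the AR model enters only
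through the substitution that leads to \eqref{Forms}.

\end{document}
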